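# When Can a DC Penalty Method Guarantee Feasibility? A Topological Characterization for Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods can stall at infeasible stationary points of the penalty function, and their analysis often assumes that there are none. We determine when this assumption can be met. For linear complementarity constraints over a polytope of dimension at least nine, a locally Lipschitz penalty function without infeasible stationary points exists if and only if the feasible set is contractible. In the same setting, contractibility is equivalent to the existence of a difference-of-convex (DC) penalty function with which the method of Flocco et al. (2026), run with zero feasibility tolerance, keeps its penalty parameter bounded for all DC objectives, starting points, and subgradient choices. No constraint qualification is needed. In every dimension, contractibility is also equivalent to the existence of a one-to-one reformulation by linear complementarity constraints whose standard bilinear penalty has no infeasible stationary points. If the reformulation need not be one-to-one, the condition becomes connectedness. For polynomial equations over a compact convex semialgebraic set, the first equivalence holds after adding six slack variables. The constructions use the h-cobordism theorem and cannot be made efficient: the existence of such a penalty function is undecidable, even for KKT reformulations of linear bilevel problems, and no computable function bounds the size of the smallest such one-to-one reformulation.

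*2020 Mathematics Subject Classification.* 90C26, 90C33, 57R80, 03D35.

*Key words and phrases.* DC programming, Complementarity constraints, Penalty methods, Infeasible stationary points, Undecidability.

## 1. Introduction

Penalty methods replace the difficult constraints of a problem by a term in its objective. Consider

$$\underset{z\in C}{\text{minimize}}\ f(z)\quad\text{s.t.}\quad \varphi_i(z)=0,\quad i=1,\dots,n, \tag{1.1}$$

where $C\subset\mathbb R^d$ is convex and compact and $f=g-h$ is a difference of finite convex functions. Let $Z$ be the feasible set. A *penalty function* is a locally Lipschitz function $\theta:\mathbb R^d\to\mathbb R$ that is nonnegative on $C$ and whose zeros in $C$ form $Z$. It leads to the problem

$$\underset{z\in C}{\text{minimize}}\ f(z)+\gamma\theta(z). \tag{1.2}$$

Increasing $\gamma$ does not help a local method that is stuck at a point with

$$z\in C\setminus Z\quad\text{and}\quad 0\in\partial\theta(z)+\mathcal N_C(z). \tag{1.3}$$

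Here, $\partial$ is the Clarke subdifferential and $\mathcal N_C$ is the normal cone. We call such a point a *trap*, and we call $\theta$ *trap-free* if it has none.

Flocco et al. (2026) solve (1.2) by a successive proximal DC algorithm (SPDCA) with an adaptive penalty parameter. Their analysis replaces the extended Mangasarian–Fromovitz condition of Le Thi et al. (2014) by the assumption that stationary points of $\theta$ are feasible. They leave open whether the penalty parameter stays bounded as the feasibility tolerance $\varepsilon$ tends to zero.

Their Assumption 2(iii) is written without the normal cone. However, the cone survives the limit in their Lemma 4.3, because dividing a cone by $\gamma$ does not change it. For example, the gradient of $xy$ vanishes nowhere on $C=\{(x,y)\ge0: x+y=1\}$. Yet SPDCA with $f=0$ never leaves $(1/2,1/2)$, and its penalty parameter diverges. The assumption that is needed is thus the absence of traps in the sense of (1.3).

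This paper asks for which feasible sets the assumption can be satisfied by any penalty function, and whether the penalty parameter can then be kept bounded.

### 1.1. Application to MPCCs

Our main setting is that of mathematical programs with complementarity constraints (MPCCs) whose constraint data are linear. A *linear complementarity system* consists of a polytope $C$ and affine functions $x_i,y_i$ that are nonnegative on $C$. Its feasible set is

$$Z=\{z\in C: x_i(z)y_i(z)=0,\ i=1,\dots,n\}. \tag{1.4}$$

Two standard penalty functions are

$$\theta_1=\sum_{i=1}^n x_iy_i\qquad\text{and}\qquad\theta_{\min}=\sum_{i=1}^n\min\{x_i,y_i\};$$

see Mangasarian and Pang (1997) and Jara-Moroni et al. (2018).

Earlier results on traps in complementarity problems fix the penalty function and seek conditions on the data. For the linear complementarity problem, Cottle et al. (1989) show that $\theta_1$ is trap-free for all right-hand sides exactly when the matrix is row sufficient. Facchinei and Pang (2003) treat other merit functions. Infeasible limit points remain a possible outcome in recent convergence results for MPCCs (Birgin and Martínez 2026). We instead fix the feasible set and consider all penalty functions and all reformulations.

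The closest results that we know concern unconstrained problems. Wilson (1967), Garay (1991), and Grayson and Pugh (1993) study the topology of Lyapunov level sets, global attractors, and critical sets. Boumal et al. (2026) study the minimizer sets of smooth Polyak–Łojasiewicz functions. The necessity of contractibility is a standard deformation argument; cf. Jongen et al. (2000). Our contribution is the converse for constrained problems and its consequences. In this setting, $Z$ lies in the boundary of $C$, stationarity involves $\mathcal N_C$, and the penalty function is prescribed near $Z$.

### 1.2. Summary of Contributions

Consider a linear complementarity system with $Z\neq\emptyset$.

(i) If $\dim C\ge9$, a trap-free penalty function exists if and only if $Z$ is contractible. In that case, $\theta_1$ and $\theta_{\min}$ become trap-free after adding a smooth function $V\ge0$ that vanishes near $Z$ (Theorem 4.3). An analogous equivalence holds for polynomial constraints after adding slack variables (Theorem 3.3).

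(ii) With a trap-free $\theta_{\min}+V$, SPDCA has a penalty parameter bounded independently of $\varepsilon$, and for $\varepsilon=0$ its iterates are eventually feasible (Theorem 5.2). If $Z$ is not contractible, no DC penalty function gives this guarantee. With a trap-free $\theta_1$, the parameter is $O(\varepsilon^{-1/2})$, and this order is attained. This answers the question of Flocco et al. (2026) for linear complementarity constraints.

(iii) The bilinear penalty function is universal. In any dimension, contractibility of $Z$ is equivalent to the existence of a one-to-one reformulation for which the bilinear penalty itself is trap-free (Theorems 6.2 and 7.1). Without the one-to-one requirement, the condition is connectedness (Corollary 7.2).

(iv) The existence of a trap-free penalty function is undecidable, and the size of the smallest one-to-one reformulation in (iii) has no computable bound (Theorem 7.3).

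Section 2 collects the tools, and Section 3 contains the topological construction. Section 4 applies it to complementarity constraints, and Section 5 analyzes SPDCA. Section 6 builds the bilinear reformulation. Section 7 proves the characterization and undecidability, and Section 8 concludes.

## 2. Preliminaries

Throughout, $C$ and $Z\neq\emptyset$ are compact semialgebraic sets and $C$ is convex. After passing to its affine hull, $C$ has an interior point $o$, so that $d=\dim C$. Smooth means $C^\infty$.

### 2.1. Stationarity and Descent Fields

A point $z\in C$ is *stationary* for $\theta$ if $0\in\partial\theta(z)+\mathcal N_C(z)$. A *descent direction* for $\theta$ at $z$ is a vector $v$ in the tangent cone of $C$ at $z$ with $\langle\xi,v\rangle<0$ for all $\xi\in\partial\theta(z)$. By separation, one exists if and only if $z$ is not stationary.

A vector $v$ is *inward* at $z\in C$ if $\langle\nu,v\rangle<0$ for all nonzero $\nu\in\mathcal N_C(z)$. The vector $o-z$ is inward. We use the closedness of the graphs of $\partial\theta$ and $\mathcal N_C$ without further mention (Clarke 1983).

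**Lemma 2.1.** *Let $K\subseteq C$ be compact. Suppose that finitely many locally Lipschitz functions have a common descent direction at each point of $K$. Then there is a smooth, compactly supported vector field that is inward at every point of $C$ and is a common descent direction at every point of $K$.*

*Proof.* At $z\in K$, add a small positive multiple of $o-z$ to a common descent direction. The resulting vector is inward and a common descent direction at all points of $C$ near $z$. Away from $K$, use the field $o-z$. Both requirements are convex in the vector, so a partition of unity finishes the proof. □

The flow of a smooth field whose values on $C$ lie in the tangent cones leaves $C$ forward invariant.

### 2.2. Topological Tools

We use the following standard facts (Bochnak et al. 1998; Hatcher 2002).

(T1) A compact semialgebraic set is triangulable and is a retract of one of its neighborhoods.

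(T2) If $Z\subset\partial C$ is contractible, then $\partial C\setminus Z$ is nonempty, connected, and acyclic by Alexander duality. By the theorems of Hurewicz and Whitehead, it is then contractible if it is simply connected.

(T3) Removing a closed semialgebraic set of codimension at least three from an open subset of the sphere $\partial C$ changes neither connectedness nor the fundamental group. This is general position.

We also need a special case of the h-cobordism theorem for manifolds with boundary, and a consequence of a theorem of Novikov.

**Theorem 2.2** (Smale 1962; see Milnor 1965 and Wall 2016, Chapter 5)**.** *Let $W$ be a compact smooth manifold with corners of dimension at least six. Suppose that $\partial W=E\cup S\cup F$, where $E$ and $F$ are disjoint faces and $S$ is identified with $\partial E\times[0,1]$, with ends $\partial E$ and $\partial F$. If $W$, $E$, and $F$ are contractible, then this identification extends to a diffeomorphism $W\cong E\times[0,1]$ that takes $E$ and $F$ to the two ends.*

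**Theorem 2.3** (Novikov; see Volodin et al. 1974 and the appendix of Tancer 2016)**.** *No algorithm decides whether a finite simplicial complex is contractible.*

### 2.3. The Algorithm

Let $\theta=\phi-\psi$ with finite convex functions $\phi$ and $\psi$. SPDCA takes $z^0\in C$, $\gamma_0>0$, $\delta_1>1$, $\delta_2>0$, and a tolerance $\varepsilon$, for which we also allow the value zero. It uses symmetric matrices $B^k$ with eigenvalues in a fixed interval $[\rho,\Gamma]\subset(0,\infty)$. Iteration $k$ chooses $w^k\in\partial(h+\gamma_k\psi)(z^k)$ and computes

$$z^{k+1}=\arg\min_{z\in C}\Big\{g(z)+\gamma_k\phi(z)-\langle w^k,z\rangle+\tfrac12\|z-z^k\|_{B^k}^2\Big\}. \tag{2.1}$$

With $\Delta^k=z^{k+1}-z^k$, it sets $\gamma_{k+1}=\delta_1\gamma_k$ if

$$\gamma_k\|\Delta^k\|<\delta_2\quad\text{and}\quad\theta(z^{k+1})>\varepsilon, \tag{2.2}$$

and $\gamma_{k+1}=\gamma_k$ otherwise. It stops if $\Delta^k=0$ and $\theta(z^{k+1})\le\varepsilon$. In that case, we regard all sequences as constant from then on.

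A point $z\in C$ is *critical* for (1.2) if $0\in\partial(g+\gamma\phi)(z)-\partial(h+\gamma\psi)(z)+\mathcal N_C(z)$.

## 3. Penalty Functions without Traps

We begin with the obstruction.

**Theorem 3.1.** *If a trap-free penalty function exists, then $Z$ is contractible.*

*Proof.* Let $r:U\to Z$ be a retraction of a neighborhood of $Z$. Choose $c>0$ with $C\cap\{\theta\le2c\}\subseteq U$, and apply Lemma 2.1 to $K=C\cap\{\theta\ge c\}$. Multiply the resulting field by a smooth nonnegative function that vanishes on $C\cap\{\theta\le c\}$ and equals one on $C\cap\{\theta\ge2c\}$.

The flow $\Phi_t$ of this field preserves $C$ and fixes $Z$. Along its orbits, $\theta$ is nonincreasing, and it decreases at a uniform rate while $\theta\ge2c$. Hence, $\Phi_T(C)\subseteq U$ for some $T$. The map $r\circ\Phi_T$ retracts the convex set $C$ onto $Z$. □

For the converse, we start from penalty functions that behave well near $Z$ and correct them elsewhere.

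**Proposition 3.2.** *Let $d\ge6$ and $Z\subset\partial C$, and suppose that $Z$ and $\partial C\setminus Z$ are contractible. Let $\vartheta$ and $\theta_0$ be penalty functions, with $\vartheta$ smooth. Suppose that there is an $\eta>0$ such that, at every $z\in C$ with $0<\vartheta(z)\le\eta$,*

*(A1) $\vartheta$ and $\theta_0$ have a common descent direction, and*

*(A2) $\langle\nabla\vartheta(z),o-z\rangle>0$.*

*Then there is a smooth, compactly supported $V\ge0$ that vanishes near $Z$ such that $\vartheta+V$ and $\theta_0+V$ are trap-free. Moreover, there is a $\lambda>0$ with the following property.*

*(P) For every $\sigma\ge0$, no $z\in C\setminus Z$ with $V(z)\le2\lambda$ is stationary for $\vartheta+\sigma V$.*

*Proof.* We construct a flow that carries all of $C$ into a small sublevel set of $\vartheta$ and then integrate along it. Note that (A2) implies $\vartheta(o)>\eta$.

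*Step 1: Choice of levels.* Put $A_t=\partial C\cap\{\vartheta\le t\}$ and $E_t=\partial C\cap\{\vartheta\ge t\}$. Let $r$ be a neighborhood retraction onto $Z$. For $z\in\partial C$ close to $Z$, the radial projection from $o$ of the segment $[z,r(z)]$ onto $\partial C$ stays in $A_{\eta/2}$. Since $Z$ is contractible, we can therefore choose $0<c<\eta/4$ such that $E_{2c}\neq\emptyset$ and the inclusion $A_{2c}\subseteq A_{\eta/2}$ is null-homotopic.

The compact set $E_{c/2}$ contracts within $\partial C\setminus Z$, and the contraction has a compact image. Hence, there is a $b$ with $0<b<c/4$ such that $E_{c/2}\subseteq E_{2b}$ is null-homotopic.

Let $X_0$ be the field given by Lemma 2.1 for $\vartheta$, $\theta_0$, and $K=C\cap\{b\le\vartheta\le\eta\}$.

*Step 2: Smoothing the boundary.* Let $\mu$ be the gauge of $C$ with center $o$, so that $C=\{\mu\le1\}$. Since $X_0$ is inward, $\langle\xi,X_0(z)\rangle<0$ for all $\xi\in\partial\mu(z)$ and all $z$ near $\partial C$. Take a small $\tau>0$ and then a sufficiently fine mollification $\mu'$ of $\mu$. The set $C'=\{\mu'\le1-\tau\}$ is a convex body with smooth boundary $\Sigma$ and has the following properties.

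- We have $o\in\operatorname{int}C'$ and $C'\subset\operatorname{int}C$.
- We have $\langle\nabla\mu',X_0\rangle<0$ on $C\setminus\operatorname{int}C'$.
- The radial homeomorphism $\pi:\partial C\to\Sigma$ changes the value of $\vartheta$ by less than $b$.

Let $z\in\Sigma$ with $b\le\vartheta(z)\le\eta$. Both $X_0(z)$ and $o-z$ point strictly into $C'$, so $X_0(z)-s(o-z)$ is tangent to $\Sigma$ for some $s>0$. By (A2), the derivative of $\vartheta$ along this vector is negative. Thus, $\vartheta|_\Sigma$ has no critical value in $[b,\eta]$.

Put $A'_t=\Sigma\cap\{\vartheta\le t\}$ and $E'_t=\Sigma\cap\{\vartheta\ge t\}$. The inclusions $A'_c\subseteq A'_\eta$ and $E'_c\subseteq E'_b$ are therefore homotopy equivalences. They are also null-homotopic, because

$$A'_c\subseteq\pi(A_{2c})\subseteq\pi(A_{\eta/2})\subseteq A'_\eta\qquad\text{and}\qquad E'_c\subseteq\pi(E_{c/2})\subseteq\pi(E_{2b})\subseteq E'_b.$$

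The sets $A'_c\supseteq\pi(Z)$ and $E:=E'_c\supseteq\pi(E_{2c})$ are nonempty. Hence, both are contractible.

*Step 3: The cobordism.* Put $R=C'\cap\{\vartheta\ge c\}$ and $F_c=C'\cap\{\vartheta=c\}$. By (A2), a segment directed toward $o$ can cross the level $c$ only upward. Consequently, $R$ is star-shaped about $o$, and radial projection maps $F_c$ homeomorphically onto $A'_c$. Both $R$ and $F_c$ are thus contractible. By transversality, $F_c$ and $E$ are smooth manifolds with the common boundary $\Sigma\cap\{\vartheta=c\}$.

Follow the orbits of $X_0$ from $F_c$ until they reach the level $\vartheta=c/2$. They stay in $C'$, and $\vartheta$ decreases strictly along them. Let $W$ be the union of $R$ and these orbit segments. Let $F$ be the set of their endpoints, and let $S$ be the union of the segments that start in $\partial E$.

The set $W$ is a compact manifold with corners and has the faces $E$, $S$, and $F$. Indeed, consider flow coordinates $(p,t)$ near $\partial E$, where $p\in\Sigma$ and $t$ is the time elapsed since $p$. In these coordinates, $W$ is given by $p\in E$ and $t\ge0$. Moreover, $W$ deformation retracts onto $R$, and $F\cong F_c$. The orbits identify $S$ with $\partial E\times[0,1]$.

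By Theorem 2.2, there is a smooth function $\zeta:W\to[0,1]$ without critical points that equals one on $E$, equals zero on $F$, and satisfies $\langle\nabla\zeta,X_0\rangle<0$ on $S$. The same inequality holds on $E$ and on $F$, because $X_0$ enters $W$ transversally through $E$ and leaves it transversally through $F$.

Patching $X_0$ with $-\nabla\zeta$ gives a smooth field $X$ with $\langle\nabla\zeta,X\rangle<0$ on $W$ and $X=X_0$ outside a compact subset of $\operatorname{int}W$. In particular, $X=X_0$ on $C\setminus\operatorname{int}C'$ and on $\{\vartheta\le c/2\}$.

*Step 4: The orbits of $X$.* Every orbit that starts in $C$ enters $C'$ and stays there, because $\mu'$ decreases on $C\setminus\operatorname{int}C'$.

An orbit in $W$ cannot leave through $E$ or $S$. Since $\zeta$ decreases at a uniform rate, it reaches $F$, where $\vartheta=c/2$. On $C'\setminus W$, we have $\vartheta<c$ and $X=X_0$. An orbit there descends to $\vartheta\le c/2$ unless it first enters $W$.

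After reaching $\{\vartheta\le c/2\}$, an orbit descends further into $C\cap\{\vartheta<2b\}$. This set is relatively open and forward invariant. By compactness, the flow $\Phi_t$ of $X$ satisfies $\Phi_T(C)\subseteq\{\vartheta<2b\}$ for some $T>0$.

*Step 5: The correction.* Let $\beta$ be a smooth nondecreasing function that vanishes on $(-\infty,2b]$ and is positive elsewhere. Following the usual construction of Lyapunov functions, define

$$V(z)=M\int_0^T\beta\big(\vartheta(\Phi_t(z))\big)\,dt,\qquad M>0,$$

and cut it off outside a neighborhood of $C$. The function $V$ is smooth and nonnegative. It vanishes near every point of $C\cap\{\vartheta<2b\}$ and is positive on $C\cap\{\vartheta>2b\}$. On $C$, it satisfies

$$\langle\nabla V,X\rangle=-M\beta(\vartheta).$$

Let $z\in C\setminus Z$ and $\sigma\ge0$. If $\vartheta(z)<b$, then (A1) provides a descent direction for $\vartheta+\sigma V$ and $\theta_0+\sigma V$. If $b\le\vartheta(z)\le c/2$, then $X(z)=X_0(z)$ is such a direction. If $\vartheta(z)\ge c/2$, then $\langle\nabla V(z),X(z)\rangle\le-M\beta(c/2)$. For large $M$, the vector $X(z)$ is then a descent direction for $\vartheta+V$ and $\theta_0+V$ at all such points.

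Both functions are thus trap-free. Property (P) holds whenever $2\lambda$ is smaller than the minimum of $V$ on $C\cap\{\vartheta\ge c/2\}$. □

This already settles Problem (1.1) for polynomial constraints if slack variables are allowed.

**Theorem 3.3.** *Let the functions $\varphi_i$ in (1.1) be polynomials. The set $Z\times\{0\}$ has a trap-free penalty function on $C\times[0,1]^6$ if and only if $Z$ is contractible. In this case, one can take $\sum_i\varphi_i(z)^2+\sum_js_j+V(z,s)$, where $V\ge0$ is smooth and vanishes near $Z\times\{0\}$.*

*Proof.* Necessity is Theorem 3.1. For sufficiency, we apply Proposition 3.2 to $\hat C=C\times[0,1]^6$ and $\theta_0=\vartheta=\sum_i\varphi_i^2+\sum_js_j$. The set $Z\times\{0\}$ has codimension at least five in $\partial\hat C$. Its complement in $\partial\hat C$ is contractible by (T2) and (T3).

Stratify $\hat C$ into finitely many smooth semialgebraic manifolds. A stationary point of $\vartheta$ is a critical point of its restriction to a stratum. By the semialgebraic Sard theorem, $\vartheta$ has finitely many stationary values. This gives (A1) for small $\eta$.

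Take the center $(o,\frac12,\dots,\frac12)$. On $Z\times\{0\}$, the gradient of $\sum_i\varphi_i^2$ vanishes, so the inner product in (A2) equals three. By continuity and compactness, (A2) holds for small $\eta$. □

## 4. The Penalty Problem for MPCCs

We now consider the system (1.4). Pairs in which one function vanishes identically can be discarded, and we assume that at least one pair remains. All $x_i$ and $y_i$ are then positive on $\operatorname{int}C$. Hence, $Z$ is a union of proper faces of $C$.

Write $\ell_1,\dots,\ell_{2n}$ for the functions $x_i$ and $y_i$. The elements of $\partial\theta_{\min}(z)$ are the vectors $\sum_jt_j\nabla\ell_j$ whose weights $t_j\ge0$ sum to one in each pair and are positive only if $\ell_j(z)$ is minimal in its pair.

Hoffman's (1952) bound gives constants $H\ge1$ and $\rho_0>0$ with the following property.

(H) If $z\in C$ and $\ell_j(z)\le m\le\rho_0$ for all $j$ in an index set $J$, then there is a $p\in C$ with $\ell_j(p)=0$ for $j\in J$, $\|p-z\|\le Hm$, and $|\ell_j(p)-\ell_j(z)|\le Hm$ for all $j$.

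Here, $\rho_0$ is chosen so small that the face $C\cap\{\ell_j=0,\ j\in J\}$ is nonempty whenever the hypothesis holds.

**Lemma 4.1.** *There are $\eta,H'>0$ such that the following holds at every $z\in C$ with $0<\theta_1(z)\le\eta$. We have $\langle\nabla\theta_1(z),o-z\rangle>0$, and there is a $p\in C$ with $\|p-z\|\le H'\sqrt{\theta_1(z)}$ such that*

$$\langle\nabla\theta_1(z),p-z\rangle\le-\tfrac12\theta_1(z)\qquad\text{and}\qquad\langle\xi,p-z\rangle=-\theta_{\min}(z)\quad\text{for all }\xi\in\partial\theta_{\min}(z).$$

*Proof.* Let $\omega=\min_i\sqrt{x_i(o)y_i(o)}>0$. The arithmetic-geometric mean inequality gives

$$\langle\nabla\theta_1(z),o-z\rangle=\sum_i\big(x_i(o)y_i(z)+y_i(o)x_i(z)\big)-2\theta_1(z)\ge2\omega\sqrt{\theta_1(z)}-2\theta_1(z).$$

This is positive if $\eta<\omega^2$.

Next, let $m_0=\max_i\min\{x_i(z),y_i(z)\}$, so that $0<m_0\le\sqrt{\theta_1(z)}$. Put $\Lambda=2H$. One of the $2n+1$ intervals $(\Lambda^km_0,\Lambda^{k+1}m_0]$, $0\le k\le2n$, contains none of the values $\ell_j(z)$. Let $m=\Lambda^km_0$ be its left endpoint, and let $J=\{j:\ell_j(z)\le m\}$.

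For small $\eta$, we have $m\le\rho_0$. Take $p$ from (H). The bound on $\|p-z\|$ holds with $H'=H\Lambda^{2n}$. Every minimal member of a pair belongs to $J$, which gives the identity for $\xi$.

For $j\notin J$, we have $|\ell_j(p)-\ell_j(z)|\le Hm\le\ell_j(z)/2$. Hence, the derivative of $x_iy_i$ along $p-z$ equals $-2x_iy_i$ if both members belong to $J$ and is at most $-x_iy_i/2$ otherwise. □

Proposition 3.2 also requires a contractible complement. For complementarity constraints in high enough dimension, this is automatic, because they produce only a few faces of small codimension.

**Lemma 4.2.** *If $d\ge9$ and $Z$ is contractible, then $\partial C\setminus Z$ is contractible.*

*Proof.* We first claim that, for every face $P$ of $C$ and every $k\ge0$, the set $Z\cap P$ has at most $2^k$ maximal faces of dimension at least $\dim P-k$. This is clear if $P\subseteq Z$. Otherwise, some product $x_iy_i$ does not vanish identically on $P$. Every face contained in $Z\cap P$ then lies in one of the two proper faces $P\cap\{x_i=0\}$ and $P\cap\{y_i=0\}$. The claim follows by induction on $k$.

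Let $Z_3$ be the union of the maximal faces of $Z$ of dimension at least $d-3$. There are at most eight of them. The remaining faces have codimension at least three in $\partial C$. By (T2) and (T3), the set $\partial C\setminus Z_3$ is connected, its fundamental group $G$ equals that of $\partial C\setminus Z$, and $G$ has a trivial abelianization. It suffices to show that $G$ is free, because it is then trivial.

Each face in $Z_3$ is the zero set in $C$ of one affine function that is nonnegative on $C$. Since $d\ge9$, there is a direction $e\neq0$ along which all these functions are constant. Let $Q$ be the projection of $C$ along $e$. Then $Z_3$ is the union of the chords of $C$ parallel to $e$ over a closed set $Y\subseteq\partial Q$.

The boundary $\partial C$ consists of an upper graph over $Q$, a lower graph over $Q$, and the chords over $\partial Q$. Cut these chords at their midpoints. This writes $\partial C\setminus Z_3$ as the union of two relatively closed subpolyhedra. Sliding along the chords deformation retracts each of them onto a copy of $Q\setminus Y$, which is star-shaped. By van Kampen's theorem, a connected union of two contractible subpolyhedra has a free fundamental group. □

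**Theorem 4.3.** *Let $d\ge9$. The system (1.4) has a trap-free penalty function if and only if $Z$ is contractible. In this case, there is a smooth, compactly supported $V\ge0$ that vanishes near $Z$ such that $\theta_1+V$ and $\theta_{\min}+V$ are trap-free and (P) holds with $\vartheta=\theta_1$.*

*Proof.* Necessity is Theorem 3.1. By Lemmas 4.1 and 4.2, Proposition 3.2 applies to $\vartheta=\theta_1$ and $\theta_0=\theta_{\min}$. □

Both corrected functions are DC. For large $L$, they have the decomposition $\phi=\frac L2\|\cdot\|^2$ and $\psi=\phi-\theta$.

## 5. Convergence Analysis

In this section, $V\ge0$ is a smooth function that vanishes near $Z$, possibly $V=0$. The subproblem (2.1) combines a subgradient at $z^k$ with a normal vector at $z^{k+1}$. We therefore need an estimate that involves two different points.

**Lemma 5.1.** *Let $\theta=\theta_{\min}+V$ be trap-free. There is a $\kappa>0$ such that*

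$$\operatorname{dist}\big(0,\xi+\mathcal N_C(z')\big)\ge\kappa$$

*for all $z\in C$, $z'\in C\setminus Z$, and $\xi\in\partial\theta(z)$ with $\|z-z'\|\le\kappa$.*

*Proof.* Suppose not. Then there is a sequence of triples $(z,z',\xi)$ along which the distance tends to zero and both $z$ and $z'$ tend to a point $\bar z$. This point is stationary, so $\bar z\in Z$.

Consider a triple far along the sequence. Since $V$ vanishes near $z$, we have $\xi=\sum_jt_j\nabla\ell_j$ with weights as in Section 4. If $t_j>0$, then $\ell_j(\bar z)=0$. Otherwise, the partner of $\ell_j$ would vanish at $\bar z$, and $\ell_j$ would not be minimal in its pair near $\bar z$.

Put $\Lambda=4nH$. One of the intervals $[\frac12\Lambda^{-k-1},\frac12\Lambda^{-k})$, $0\le k\le2n$, contains no weight. Let $\tau$ be its right endpoint, and let $J=\{j:t_j\ge\tau\}$. The weights outside $J$ are smaller than $\tau/\Lambda$.

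The set $J$ meets every pair, and $z'\notin Z$. Hence, $m=\max_{j\in J}\ell_j(z')$ is positive. It is at most $\rho_0$ because $z'$ is close to $\bar z$. The point $p$ that (H) provides for $z'$ satisfies

$$\langle\xi,p-z'\rangle\le-\tau m+2n\frac{\tau}{\Lambda}Hm=-\frac{\tau m}2.$$

Since $\|p-z'\|\le Hm$, every $\nu\in\mathcal N_C(z')$ satisfies $\|\xi+\nu\|\ge\tau/(2H)\ge\Lambda^{-2n}/(4H)$. This is a contradiction. □

**Theorem 5.2.** *Let $\theta=\phi-\psi$ be trap-free, where $\phi$ has a Lipschitz continuous gradient. Let $f=g-h$ be any DC objective. There is a constant $\bar\gamma$, independent of $\varepsilon$, $z^0$, and the chosen subgradients, such that SPDCA has the following properties.*

*(a) If $\theta=\theta_{\min}+V$ and $\varepsilon\ge0$, then $\gamma_k\le\bar\gamma$ for all $k$.*

*(b) If $\theta=\theta_1+V$ and $0<\varepsilon\le1$, then $\gamma_k\le\bar\gamma/\sqrt\varepsilon$ for all $k$.*

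*In both cases, $\gamma_k$ is eventually constant, $\theta(z^k)\le\varepsilon$ for all large $k$, and every cluster point is critical for (1.2) with the final parameter.*

*Proof.* Let $L$ be a Lipschitz constant of $\nabla\phi$, and let $L_f$ bound the subgradients of $g$ and $h$ on $C$. Since $\partial\theta=\nabla\phi-\partial\psi$, the optimality condition of (2.1) reads

$$0\in\partial g(z^{k+1})-\partial h(z^k)+\gamma_k\big(\xi^k+\nabla\phi(z^{k+1})-\nabla\phi(z^k)\big)+B^k\Delta^k+\mathcal N_C(z^{k+1}) \tag{5.1}$$

for some $\xi^k\in\partial\theta(z^k)$. If the parameter is increased in iteration $k$, then (2.2) and (5.1) give

$$\operatorname{dist}\big(0,\xi^k+\mathcal N_C(z^{k+1})\big)\le\frac{K}{\gamma_k},\qquad K=2L_f+L\delta_2+\frac{\Gamma\delta_2}{\gamma_0}. \tag{5.2}$$

In case (a), an increase also requires $z^{k+1}\notin Z$ and $\|\Delta^k\|<\delta_2/\gamma_k$. By Lemma 5.1, it is impossible once $\gamma_k>\max\{K,\delta_2\}/\kappa$.

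In case (b), there is a $\kappa'>0$ with $\operatorname{dist}(0,\nabla\theta(z)+\mathcal N_C(z))\ge\kappa'\sqrt{\theta(z)}$ on $C$. Near $Z$, this follows from Lemma 4.1. Elsewhere, it follows from compactness and the absence of traps. Let $L'$ be a Lipschitz constant of $\nabla\theta$ on $C$. By (2.2) and (5.2), an increase requires $\kappa'\sqrt\varepsilon<(K+L'\delta_2)/\gamma_k$.

This proves both bounds, so $\gamma_k$ eventually equals some $\gamma$. From then on, (2.1) decreases $f+\gamma\theta$ by at least $\frac\rho2\|\Delta^k\|^2$ per iteration. Hence, $\Delta^k\to0$. The first condition in (2.2) thus holds for all large $k$, and so the second must fail. Passing to the limit in (5.1) shows that cluster points are critical. □

For $\varepsilon=0$, Part (a) says that all but finitely many iterates are exactly feasible. Since $V$ vanishes near $Z$, their cluster points are critical for the ordinary penalty $\theta_{\min}$. We do not claim that they are strongly stationary.

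**Example 5.3.** The order in Part (b) is attained. Take $C=[0,1]$, $x_1(z)=y_1(z)=z$, and $f(z)=-z$. The function $\theta_1=z^2$ is trap-free. With a smooth decomposition, the only critical point of (1.2) is $\min\{1,1/(2\gamma)\}$. For $0<\varepsilon<1$, the final parameter is therefore at least $1/(2\sqrt\varepsilon)$.

## 6. Bilinear Reformulation of the MPCC Penalty Problem

A *reformulation* of (1.4) is a linear complementarity system with feasible set $\tilde Z$, together with an affine map that sends $\tilde Z$ onto $Z$. It is *one-to-one* if this map is injective on $\tilde Z$. Every objective on $Z$ transfers to $\tilde Z$ by composition.

We show that the correction $V$ can be absorbed into additional complementarity pairs. The idea of letting the stationarity conditions of a quadratic program evaluate and differentiate a piecewise linear function is due to Fearnley et al. (2024). Here, we must also preserve the feasible set exactly.

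**Lemma 6.1.** *Let $V$ be smooth and let $\omega>0$. There are affine functions $a_0,\dots,a_m$, numbers $c_1,\dots,c_m$, and a $\tau>0$ such that, for all $z\in C$,*

$$\Big|a_0(z)+\sum_jc_j\max\{a_j(z),0\}-V(z)\Big|\le\omega\qquad\text{and}\qquad\Big\|\nabla a_0+\sum_js_jc_j\nabla a_j-\nabla V(z)\Big\|\le\omega.$$

*The second inequality holds for all $s\in[0,1]^m$ with $s_j=1$ if $a_j(z)>\tau$ and $s_j=0$ if $a_j(z)<-\tau$.*

*Proof.* Approximate $V$ and its gradient on $C$ by a polynomial and its gradient. Powers of linear forms span the polynomials, so this polynomial is a finite sum of terms $q(\langle e,z\rangle)$ with univariate polynomials $q$.

Replace each $q$ by its piecewise linear interpolant on a grid of mesh $3\tau$ that covers a neighborhood of the relevant range. Write the interpolant as an affine function plus multiples of $\max\{t-t_j,0\}$, where the $t_j$ are the knots.

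At most one knot lies within distance $\tau$ of $\langle e,z\rangle$. For each admissible $s$, the resulting slope therefore lies between the slopes on two adjacent grid intervals and differs from $q'(\langle e,z\rangle)$ by $O(\tau)$. The values also converge uniformly as $\tau\to0$. □

**Theorem 6.2.** *If $Z$ is contractible, then (1.4) has a one-to-one reformulation whose bilinear penalty function is trap-free. It is obtained by adding variables, linear inequalities, and complementarity pairs.*

*Proof.* If $d<9$, add variables in $[0,1]$, each paired with the constant function $1$, until $d=9$. This replaces $Z$ by $Z\times\{0\}$. Take $V$ and $\lambda$ from Theorem 4.3.

By compactness, (P), and the absence of traps for $\theta_1+V$, there is an $\omega\in(0,\lambda/4]$ such that

$$\operatorname{dist}\big(0,\nabla\theta_1(z)+\sigma\nabla V(z)+\mathcal N_C(z)\big)>\omega \tag{6.1}$$

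in each of the following two cases: $\sigma=1$ and $V(z)\ge\lambda/2$, or $\sigma\in[0,1]$ and $\lambda/2\le V(z)\le2\lambda$.

Apply Lemma 6.1 with this $\omega$. Choose $M>0$ with

$$M\ge|c_j|,\qquad M\tau\ge|c_j|\quad\text{for all }j,\qquad\sum_jc_j^2\le M\lambda/4.$$

Introduce variables $u\in\mathbb R^m$ and $t\in\mathbb R$, and abbreviate $w_j=u_j-a_j(z)$ and $v=a_0(z)+\sum_jc_ju_j$. The new polytope is given by

$$z\in C,\qquad 0\le u_j\le R,\qquad w_j\ge0,\qquad 0\le t\le R',\qquad t\ge v-\lambda.$$

Here, $R>1+\max_{j}\max_C|a_j|$, and $R'>0$ exceeds all values of $v$ on $C\times[0,R]^m$. We add the pairs $(Mu_j,w_j)$ and $(t,1)$. The new bilinear penalty function is

$$\tilde\theta_1=\theta_1(z)+M\sum_ju_jw_j+t.$$

It vanishes exactly if $z\in Z$, $u_j=\max\{a_j(z),0\}$ for all $j$, and $t=0$. For every $z\in Z$, these values satisfy the constraints, because $V(z)=0$ gives $v\le\omega<\lambda$. The reformulation is thus one-to-one.

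Let $(z,u,t)$ be stationary for $\tilde\theta_1$. All constraints are linear, so multipliers exist. Denote those of $u_j\ge0$, $w_j\ge0$, and $t\ge v-\lambda$ by $\alpha_j$, $\beta_j$, and $\sigma$.

If $t=R'$, both lower bounds on $t$ are inactive and $t$ can be decreased. Hence, $t<R'$. Stationarity in $t$ then gives $\sigma\in[0,1]$ and

$$\sigma>0\ \Rightarrow\ v\ge\lambda,\qquad\qquad\sigma<1\ \Rightarrow\ t=0\text{ and }v\le\lambda. \tag{6.2}$$

If $u_j=R$, then $\alpha_j=\beta_j=0$ and $M(u_j+w_j)+\sigma c_j>0$, which contradicts stationarity in $u_j$. The remaining conditions are therefore

$$M(u_j+w_j)+\sigma c_j=\alpha_j+\beta_j,\qquad 0\in\nabla\theta_1(z)+\sigma\nabla a_0+\sum_j(\beta_j-Mu_j)\nabla a_j+\mathcal N_C(z).$$

For each $j$, there are four cases.

- If $u_j=0<w_j$, then $a_j(z)<0$ and $\beta_j-Mu_j=0$.
- If $w_j=0<u_j$, then $a_j(z)>0$ and $\beta_j-Mu_j=\sigma c_j$.
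- If $u_j=w_j=0$, then $a_j(z)=0$ and $\beta_j-Mu_j=\beta_j\in[0,\sigma c_j]$.
- If $u_j,w_j>0$, then $M(u_j+w_j)=-\sigma c_j$. Hence, $|a_j(z)|\le\tau$ and $\beta_j-Mu_j\in[\sigma c_j,0]$.

In all cases, $\beta_j-Mu_j=\sigma s_jc_j$ with an $s_j$ that is admissible in Lemma 6.1, and

$$0\le u_j-\max\{a_j(z),0\}=\min\{u_j,w_j\}\le\sigma|c_j|/M. \tag{6.3}$$

Lemma 6.1 and the choice of $M$ now give

$$|v-V(z)|\le\lambda/2\qquad\text{and}\qquad\operatorname{dist}\big(0,\nabla\theta_1(z)+\sigma\nabla V(z)+\mathcal N_C(z)\big)\le\sigma\omega.$$

If $\sigma=1$, then (6.2) yields $V(z)\ge\lambda/2$. If $0<\sigma<1$, it yields $\lambda/2\le V(z)\le3\lambda/2$. Both cases contradict (6.1), so $\sigma=0$.

Then $t=0$, and $u_jw_j=0$ for all $j$ by (6.3). Moreover, $z$ is stationary for $\theta_1$ and $V(z)\le3\lambda/2$. Property (P) gives $z\in Z$. Thus, $\tilde\theta_1(z,u,t)=0$. □

Theorem 5.2(b) with $V=0$ applies to the new system. On it, SPDCA with its original bilinear penalty function and a quadratic DC decomposition reaches any positive feasibility tolerance from every starting point.

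## 7. Characterization and Undecidability

We can now state the main result.

**Theorem 7.1.** *Consider a linear complementarity system (1.4) with $Z\neq\emptyset$ and $\dim C\ge9$. The following statements are equivalent.*

*(i) The set $Z$ is contractible.*

*(ii) There is a locally Lipschitz trap-free penalty function.*

*(iii) There is a smooth trap-free penalty function that agrees with $\theta_1$ near $Z$.*

*(iv) There is a DC penalty function $\phi-\psi$ with which SPDCA, run with $\varepsilon=0$, has a bounded penalty parameter for every DC objective, starting point, choice of subgradients, and choice of the parameters in Section 2.3.*

*(v) There is a one-to-one reformulation whose bilinear penalty function is trap-free.*

*Statements (i) and (v) are equivalent in every dimension. Each of (ii)–(iv) implies (i) in every dimension.*

*Proof.* Statement (i) implies (iii) by Theorem 4.3, (iv) by Theorems 4.3 and 5.2(a), and (v) by Theorem 6.2. Clearly, (iii) implies (ii), and (ii) implies (i) by Theorem 3.1.

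If (v) holds, then $\tilde Z$ is contractible by Theorem 3.1. It is compact and hence homeomorphic to $Z$, which gives (i).

It remains to derive (ii) from (iv). Suppose that $\phi-\psi$ has a trap $z$. Since $\partial(\phi-\psi)\subseteq\partial\phi-\partial\psi$, there is a $w\in\partial\psi(z)\cap(\partial\phi(z)+\mathcal N_C(z))$. Take $g=h=0$, $z^0=z$, and $w^k=\gamma_kw$. Then $z^k=z$ for all $k$, and (2.2) holds in every iteration. Hence, $\gamma_k\to\infty$, which contradicts (iv). □

The remaining results use the fact that every finite simplicial complex $T$ with at least one edge is the feasible set of a linear complementarity system. Subdivide $T$ barycentrically one or more times, until it has at least ten vertices. Its simplices are then exactly the sets of pairwise adjacent vertices. With one coordinate $z_a$ for each vertex $a$, we obtain

$$|T|=\Big\{z\ge0:\ \sum_az_a=1,\ \ z_az_b=0\text{ for all nonadjacent }a\neq b\Big\}. \tag{7.1}$$

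**Corollary 7.2.** *A linear complementarity system with $Z\neq\emptyset$ has a reformulation, not necessarily one-to-one, with a trap-free bilinear penalty function if and only if $Z$ is connected.*

*Proof.* If such a reformulation exists, then $Z$ is a continuous image of a contractible set and hence connected.

Conversely, let $Z$ be connected. By Theorem 6.2, we may assume that it is not a single point. Triangulate $Z$ and take a spanning tree of its edge graph. For every simplex, attach a separate copy to the tree at one of its vertices.

The resulting complex $T$ is contractible and has a surjection onto $Z$ that is affine on simplices. In the realization (7.1), this surjection extends to an affine map. Now apply Theorem 6.2 to (7.1) and compose the two maps. □

Define the *size* of a system as its total number of variables, linear constraints, and pairs.

**Theorem 7.3.** *No algorithm decides whether a linear complementarity system with rational data has a trap-free penalty function. This remains true for KKT reformulations of linear bilevel problems.*

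*Moreover, consider the rational systems with a contractible feasible set. No computable function of the encoding length bounds the size of their smallest one-to-one reformulation with a trap-free bilinear penalty function, even if real coefficients are allowed in the reformulation.*

*Proof.* The polytope in (7.1) has dimension at least nine. The first claim thus follows from Theorems 7.1 and 2.3.

For the bilevel version, let the leader choose $z$ in the simplex of (7.1). For each nonadjacent pair $e=\{a,b\}$, the follower has a variable $r_e$ with $r_e\le z_a$ and $r_e\le z_b$. The follower maximizes $\sum_er_e$, and the leader imposes $r=0$. The KKT reformulation has multipliers $p_e\in[0,1]$ and the pairs $(p_e,z_a)$ and $(1-p_e,z_b)$.

Its feasible set is a compact polyhedron that projects onto $|T|$ with convex fibers. A continuous surjection between compact polyhedra with contractible, locally contractible fibers is a homotopy equivalence (Smale 1957). Theorems 7.1 and 2.3 apply again.

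Finally, fix a rational system and an integer $s$. The existence of a one-to-one reformulation of size at most $s$ with a trap-free bilinear penalty function is a first-order statement over the reals. It is therefore decidable by Tarski's theorem. A computable bound on $s$ would decide Statement (v) of Theorem 7.1, and hence the contractibility of $|T|$. □

The last argument follows a pattern familiar from geometric variational problems; see Nabutovsky (1995).

## 8. Conclusion

For linear complementarity constraints over a polytope of dimension at least nine, the feasibility guarantee of a DC penalty method is governed by the topology of the feasible set. If the set is contractible, a smooth correction that vanishes near it removes all infeasible stationary points. Applied to $\theta_{\min}$, this correction gives SPDCA a bounded penalty parameter and eventually feasible iterates without any constraint qualification. If the set is not contractible, no DC penalty function achieves this for all starting points and subgradient choices. In every dimension, auxiliary complementarity pairs make the standard bilinear penalty trap-free whenever a one-to-one reformulation can have any trap-free penalty at all.

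These are existence results. The correction depends on the global structure of the feasible set, and Theorem 7.3 excludes an efficient general construction. We have not determined whether contractibility suffices in the original variables when $\dim C\le8$. It also remains to identify broad classes of contractible systems that have trap-free reformulations of polynomial size.
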